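# A Short Proof of the Widening Valley Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Orvieto et al. (2022) compare two ways of injecting noise into gradient descent on the *widening valley* $L(u,v)=\frac12v^2\|u\|^2$, where $u\in\mathbb R^d$. Their main theorem says that independent perturbations (PGD) make $\mathbb E\|u_n\|^2$ large, while anticorrelated ones (Anti-PGD) make it small. We give an elementary proof that never solves the recursion. For Anti-PGD, each step is a convex combination, which yields the stated bound for all parameters, with a geometric rate. For PGD, one well-chosen sequence of noise signs forces $\mathbb E\|u_n\|^2\to\infty$ whenever $d\ge8$. In the remaining dimensions of the theorem, $3\le d\le7$, we obtain the PGD bound only for iterates stopped at the outer boundary of its domain.

## 1 Introduction

Noise can decide which of many equally good minima an optimizer selects. The widening valley is a small model of this effect: every point $(u,0)$ is a minimum, and its sharpness is $\|u\|^2$. Theorem 3.1 of Orvieto et al. (2022) states that the direction of travel along this valley depends on how consecutive perturbations are correlated.

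The original argument unrolls the iteration with two variation-of-constants formulas. It then computes second moments of the resulting sums of products and bounds these by induction. Three points in it are incomplete:

- Coefficient bounds that hold inside a domain $\mathcal D_\alpha$ are used for all times.
- A formula derived for deterministic coefficients is applied to coefficients that depend on the noise.
- The PGD calculation ends with $d\ge2/\alpha^4$, whereas the statement has $d\ge2/\alpha^2$.

**Contribution.** We work one step at a time and do not assume that the iterates stay in $\mathcal D_\alpha$. The Anti-PGD bound needs no auxiliary lemma. The PGD bound reduces to a deterministic question about choosing signs, which a greedy rule answers for $d\ge8$. This covers every instance of the original theorem with $\alpha\le\frac12$, and it replaces the lower bound $D/\alpha$ by $+\infty$. For $3\le d\le7$ we fall short of the unstopped statement and prove its stopped version.

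### 1.1 Related Work

**Anticorrelated noise.** The closest work is Orvieto et al. (2022), and we know of no other proof of their theorem. The substitution $z_n=w_n-\xi_n$ and the estimate $|v_n|\le4\sigma$ come from that paper, although it does not use the substitution in the valley. Shalova et al. (2024) study the same scheme in a singular limit, where it becomes a constrained gradient flow for the trace of the Hessian.

**Large step sizes and imbalance.** Identity (3) below is the norm update behind the catapult mechanism of Lewkowycz et al. (2020). Liang and Montúfar (2025) determine the exact convergence region for scalar factorization. Our stopping argument reweights the imbalance $\|u\|^2-v^2$, which gradient flow conserves (Du et al., 2018) and noise causes to drift (Ziyin et al., 2024).

**Rare events and control.** Hutzenthaler et al. (2011) showed that moments of Euler schemes can diverge because very fast growth outweighs exponentially small probability. We use the same principle. Our noise is bounded, so it must be steered to the unstable region. For this we borrow the idea of holding an orbit near an unstable fixed point by small corrections (Ott et al., 1990). The corrections are chosen greedily, like digits in a non-integer base (Rényi, 1957).

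## 2 Noise Injection in the Widening Valley

**Problem setting.** Fix $\alpha\in(0,1)$ and $D>0$. Write $w=(u,v)\in\mathbb R^d\times\mathbb R$, and start at $w_0=(u_0,0)$ with $\|u_0\|^2=D$. The domain of interest is $\mathcal D_\alpha=\{\alpha D<\|u\|^2<D/\alpha\}$, and the step size is $\eta=\alpha/(2D)$.

**PGD and Anti-PGD.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{-\sigma,\sigma\}^{d+1}$. The two methods are

$$
\begin{aligned}
w_{n+1}&=w_n-\eta\nabla L(w_n)+\xi_{n+1} &&\text{(PGD)},\\
w_{n+1}&=w_n-\eta\nabla L(w_n)+\xi_{n+1}-\xi_n &&\text{(Anti-PGD)}.
\end{aligned}
$$

We set $\xi_0=0$, so that the first perturbation is a single draw, as in the original proof. Appendix B shows that this convention matters when $\alpha$ is close to $1$.

## 3 Theoretical Analysis

**Theorem 3.1 (Widening Valley).** *Let $0<\sigma^2\le D/(8\alpha)$.*

1. ***PGD moves to sharp regions.***

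   *(a) If $d\ge8$, then $\lim_{n\to\infty}\mathbb E\|u_n\|^2=\infty$.*

   *(b) If $d\ge2$, then $\tau=\inf\{n:\|u_n\|^2\ge D/\alpha\}$ has finite mean, and $\lim_{n\to\infty}\mathbb E\|u_{n\wedge\tau}\|^2\ge D/\alpha$.*

2. ***Anti-PGD moves to flat regions.*** *If $d\ge1$ and $\sigma^2\le\alpha D/(2d)$, then for all $n\ge1$,*
$$
\mathbb E\|u_n\|^2\le 2d\sigma^2+(1-\eta\sigma^2)^{n-1}D. \tag{1}
$$
*In particular, $\limsup_{n\to\infty}\mathbb E\|u_n\|^2\le\alpha D$.*

The original hypothesis $\sigma^2\le\alpha^3D/2$ is not needed. The original condition $d\ge2/\alpha^2$ always gives $d\ge3$, and it gives $d\ge8$ when $\alpha^2<2/7$. In part 2 we read the original "lim" as a bound on every limit point, and we do not claim that the sequence converges.

**Corollary 3.2 (Trace of the Hessian).** *In case 1(a), $\mathbb E\operatorname{Tr}\nabla^2L(w_n)\to\infty$. In case 2, $\limsup_n\mathbb E\operatorname{Tr}\nabla^2L(w_n)\le9\alpha D$.*

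Both results are proved in Appendix A.

## 4 Conclusion and Future Work

Anti-PGD flattens because, once the current perturbation is subtracted, each step averages the iterate with a small noise vector. Under PGD, almost every path reaches the sharp side of $\mathcal D_\alpha$ when $d\ge2$, and rare paths make the second moment diverge when $d\ge8$. We leave the unstopped bound open for $3\le d\le7$. By Lemma A.1, it would follow from one finite sign sequence that reaches $\eta\|w\|^2>4$.

## A Proof of Theorem 3.1

**Preliminary considerations.** We scale away the step size by setting

$$
(x,y)=\sqrt\eta\,(u,v),\qquad (a_n,b_n)=\sqrt\eta\,\xi_n,\qquad s=\sqrt\eta\,\sigma,\qquad \varepsilon=s\sqrt d .
$$

Write $X=\|x\|^2$ and $Y=y^2$. A gradient step becomes

$$
(x,y)\mapsto\big((1-Y)x,\ (1-X)y\big). \tag{2}
$$

We have $s\le\frac14$, $X_0=\frac\alpha2<\frac12$ and $y_0=0$. For $n\ge1$, $\|a_n\|=\varepsilon$ and $|b_n|=s$. A prime denotes the value one step later.

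### A.1 Two Lemmata for PGD

These lemmata are used only for part 1(a).

**Lemma A.1 (One path suffices).** *If some finite sequence of noise signs takes PGD to a state with $X+Y>4$, then $\mathbb EX_n\to\infty$.*

*Proof.* Expanding the squares gives

$$
X(1-Y)^2+Y(1-X)^2-4=(X+Y-4)(1+XY). \tag{3}
$$

Continue the sequence by giving each noise coordinate the sign of the number it is added to. Such noise increases $X$ and $Y$ and leaves both at least $s^2$. By (3), $U=X+Y-4$ stays positive, and after one step it satisfies $U'\ge U(1+s^2U/2)$. Hence $U$ grows faster than any exponential. The first $n$ steps of this path have probability $2^{-(d+1)n}$, so $\mathbb E[X_n+Y_n]\to\infty$.

It remains to pass from $X+Y$ to $X$. Given $w_{n-1}$, the variables $X_n$ and $Y_n$ are independent, with respective means $A,B\ge s^2$. Moreover,

$$
\mathbb E[(1-Y_n)^2\mid w_{n-1}]=(1-B)^2+4s^2(B-s^2)\ge s^2(1+B),
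$$

where the first summand suffices if $B\le\frac12$ and the second if $B\ge\frac12$. Therefore

$$
\mathbb E[X_{n+1}\mid w_{n-1}]\ge s^2A(1+B)\ge s^4(A+B).
$$

Taking expectations finishes the proof. ∎

**Lemma A.2 (Such a path exists).** *If $d\ge8$, some finite sequence of noise signs takes PGD to a state with $X>4$.*

The idea is that $y\mapsto(1-X)y+s$ has the fixed point $s/X$. Keeping $X$ just above $s/y$ makes $y$ shrink, and this in turn forces $X$ to grow.

*Proof.* Suppose that $X\le4$ at every reachable state. By symmetry, we may replace all coordinates by their absolute values at the start and after each step. Write $y=st$, and always choose the sign of $b$ opposite to that of $(1-X)y$. Then $t'=\big|1-|1-X|\,t\big|$, so $t\le1$ and $X\le3$ imply $t'\le1$. All moves below are made from states with $t\le1$.

For $0\le k\le d$, *move $k$* subtracts $s$ from the $k$ largest coordinates of $(1-Y)x$ and adds $s$ to the others. Denote the result by $x^{[k]}$ and its squared norm by $X^{[k]}$. Call $x$ *balanced* if its coordinates differ by at most $2s$. Every move preserves this property.

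Put $g(x)=4s(\max_ix_i-s)$. If $p$ is the $(k+1)$-th largest coordinate of $(1-Y)x$, then $p+s$ is a coordinate of $x^{[k]}$. Thus $X^{[k]}-X^{[k+1]}=4sp\le g(x^{[k]})$. Taking the largest $k$ with $X^{[k]}\ge\ell$ gives the greedy rule

$$
X^{[d]}<\ell\le X^{[0]}\quad\Longrightarrow\quad \ell\le X^{[k]}\le\ell+g(x^{[k]})\ \text{ for some }k. \tag{4}
$$

*Step 1: the noise is small.* Two moves $0$ from the initial state make every coordinate at least $31s/16$, so $\varepsilon<1.1$.

Now start again and repeat move $d$. A coordinate $c$ becomes at most $\max(c-s,s)$. Hence $X\le\frac12+\varepsilon^2<3$ throughout, and eventually $x\in[0,s]^d$. From there, repeat move $0$, and call this the *outward path*. Along it the coordinates differ by at most $s$, so $R=\sum_ix_i/\sqrt d$ satisfies

$$
R^2\le X\le R^2+\varepsilon^2/4,\qquad R'=(1-Y)R+\varepsilon\ge R+\varepsilon-\varepsilon^2/4.
$$

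The last inequality uses $YR\le2s^2\le\varepsilon^2/4$. Thus $X$ eventually exceeds $3$. At the first such state we still have $t\le1$, and $R\ge\sqrt{3-\varepsilon^2/4}\ge\sqrt3-\varepsilon^2/12$. One more move gives $2\ge\sqrt3+\varepsilon-\varepsilon^2/3$. The right side increases on $[0,1.1]$ and exceeds $2$ at $0.3$. Hence $\varepsilon<0.3$ and $s<\frac19$.

*Step 2: the moves have enough range.* Let $\kappa=s^2/8$. We claim that every reachable balanced state with $t\le1\le X$ satisfies

$$
X^{[0]}\ge X+3g(x)+4\kappa,\qquad X^{[d]}\le X-g(x)-\kappa. \tag{5}
$$

Its largest coordinate $m$ obeys $10s/3<1/\sqrt d\le m\le2/\sqrt8+2s<1$, so all coordinates lie in $(4s/3,1)$. Move $0$ therefore raises each coordinate by at least $8s/9$, and move $d$ lowers each by at least $s$. The eight largest coordinates sum to at least $8m-14s$. Counting only these, and using $m>10s/3$, we get

$$
\begin{aligned}
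X^{[0]}-X&\ge\tfrac{16}9s(8m-14s)+8\left(\tfrac89s\right)^2\ge3g(x)+\tfrac{68}{81}s^2,\\
X-X^{[d]}&\ge2s(8m-14s)-8s^2\ge g(x)+8s^2.
\end{aligned}
$$

This proves (5).

*Step 3: climbing.* Call a balanced state with $t\le1$ *locked at level $Z$* if $Z=1$ or $Z=1/t$, and

$$
\kappa\le X-Z\le\kappa+g(x).
$$

To reach a locked state, take the first state on the outward path with $X^{[0]}\ge1+\kappa$. The coordinates of $x^{[0]}$ differ by at most $s$, and the largest exceeds $10s/3$. So all coordinates of $(1-Y)x$ exceed $s$, and $X^{[d]}<X<1+\kappa$. By (4), some successor is locked at level $1$.

Now take any reachable state locked at level $Z$, and put $e=X-Z$. By (5) and $X^{[0]}\le4$,

$$
(X^{[0]}-\kappa)(1-e)-Z=(X^{[0]}-X-\kappa)-e\,(X^{[0]}-\kappa-1)\ge3\big(g(x)+\kappa\big)-3e\ge0.
$$

Since $t\le1/Z$ and $X>1$, it follows that

$$
1-(X-1)t\ \ge\ \frac{1-e}{Z}\ \ge\ \frac1{X^{[0]}-\kappa}\ >\ 0 .
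$$

The left side is therefore $t'$. Also $t'\le1/Z$: this is clear if $Z=1$, and $t'=(1-e)/Z$ if $Z=1/t$. With $Z'=1/t'$, these bounds and (5) give

$$
X^{[d]}\le Z\le Z'<Z'+\kappa\le X^{[0]}.
$$

By (4), some successor is locked at level $Z'=1/t'$.

We can thus stay locked forever. After the first of these steps, $t'=(1-e)t\le(1-\kappa)t$, so the levels tend to infinity. This contradicts $Z\le X\le4$. ∎

### A.2 Proof of the Main Result

**Uncorrelated noise, part 1(a).** Combine Lemmata A.1 and A.2.

**Uncorrelated noise, part 1(b).** Here $\tau$ is the first time that $X_n\ge\frac12$. Let $V=X-\frac43Y$ and $c=(d-\frac43)s^2>0$. When $X<\frac12$, (2) gives

$$
\mathbb E[V'\mid x,y]-V=XY\left(Y+\tfrac23-\tfrac43X\right)+c\ge c.
$$

Put $K=(1/\sqrt2+2\varepsilon)^2$. Define $W_n=V_n$ for $n<\tau$ and $W_n=K$ for $n\ge\tau$. On $\{n<\tau\}$ there are two cases.

- If $\|(1-Y_n)x_n\|\le1/\sqrt2+\varepsilon$, then $V_{n+1}\le K$, so $W_{n+1}\ge V_{n+1}$.
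- Otherwise $\tau=n+1$ whatever the noise, and $W_{n+1}=K\ge W_n+c$.

Hence $\mathbb EW_{n+1}-\mathbb EW_n\ge c\,\mathbb P(\tau>n)$. Since $W_0>0$ and $W_n\le K$, summing gives $\mathbb E\tau\le K/c$. Finally,

$$
\mathbb EX_{n\wedge\tau}=\mathbb E[X_\tau;\tau\le n]+\mathbb E[X_n;\tau>n]\longrightarrow\mathbb EX_\tau\ge\tfrac12,
$$

because the first term converges monotonically and the second is at most $\frac12\mathbb P(\tau>n)$. Dividing by $\eta$ gives the claim.

**Anticorrelated noise, part 2.** The extra hypothesis says that $\varepsilon\le\alpha/2<\frac12$. Put $p_n=x_n-a_n$ and $q_n=y_n-b_n$. Then

$$
p_{n+1}=(1-Y_n)p_n+Y_n(-a_n),\qquad q_{n+1}=(1-X_n)q_n+X_n(-b_n). \tag{6}
$$

We first show that $\|p_n\|\le1/\sqrt2$ and $|q_n|\le3s$ for all $n$. Both bounds hold at $n=0$. If they hold at time $n$, then $Y_n\le16s^2\le1$ and $X_n\le(1/\sqrt2+\frac12)^2<\frac32$. So $p_{n+1}$ is a convex combination of two vectors of norm at most $1/\sqrt2$, and $|q_{n+1}|\le(3|1-X_n|+X_n)s\le3s$.

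The function $H(p)=\max(\|p\|^2-\varepsilon^2,0)$ is convex and vanishes at $-a_n$. By (6),

$$
H(p_{n+1})\le(1-Y_n)H(p_n).
$$

For $n\ge1$, the pair $(p_n,q_n)$ is independent of $\xi_n$, so $\mathbb E[Y_n\mid p_n,q_n]=q_n^2+s^2\ge s^2$. Hence $\mathbb EH(p_n)\le(1-s^2)^{n-1}X_0$. By the same independence,

$$
\mathbb EX_n=\mathbb E\|p_n\|^2+\varepsilon^2\le2\varepsilon^2+(1-s^2)^{n-1}X_0 .
$$

Dividing by $\eta$ gives (1). ∎

### A.3 Proof of Corollary 3.2

We have $\operatorname{Tr}\nabla^2L=dv^2+\|u\|^2$, so the PGD claim follows from part 1(a). For Anti-PGD we showed $Y_n\le16s^2$, that is, $v_n^2\le16\sigma^2$. By (1), the upper limit is at most $18d\sigma^2\le9\alpha D$. ∎

## B The First Perturbation

Equation (2) of Orvieto et al. (2022), unlike their proof, lets $\xi_0$ be a further independent draw. In that case $\|p_0\|\le\sqrt{\alpha/2}+\alpha/2$ and $|q_0|=s$. With this radius in place of $1/\sqrt2$, our proof still gives $\limsup_n\mathbb E\|u_n\|^2\le\alpha D$ provided $\sqrt{\alpha/2}+\alpha\le\sqrt{3/2}$. This holds for all $\alpha\le0.65$.

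For $\alpha$ near $1$, this variant of the statement is false. Take $d=4$ and $\sigma^2=\alpha D/8$, which satisfy all the original hypotheses of part 2 when $\alpha\ge\frac12$. Let $u_0$ point along $\mathbf n=\frac12(1,1,1,1)$.

Consider noise $(a_n,b_n)=(\pm\varepsilon\mathbf n,\pm s)$ with signs $(-,-),(+,+),(+,-),(-,+)$ at times $0,1,2,3$. At $\alpha=1$, the pair $(\langle x,\mathbf n\rangle,y)$ moves as follows, to three decimals:

$$
(0.707,\,0)\to(1.707,\,0.5)\to(1.280,\,-1.457)\to(-2.438,\,1.431).
$$

Thus $M=\min(X,Y)$ exceeds $2$ at time $3$. By continuity, the same holds for all $\alpha$ close enough to $1$.

If $\xi_n=\xi_3$ from then on, the perturbations vanish, and (2) gives $M'\ge M(M-1)^2$. So $M$ grows faster than any exponential. The path up to time $n$ has probability $2^{-5(n+1)}$, and therefore $\mathbb E\|u_n\|^2\to\infty$.
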